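# Finding the Best Linear Model at a Dimension-Free Rate from Subexponential Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the best linear model under a structural constraint, with subexponential inputs and no realizability assumption. For convex constraints, Sattar and Oymak proved that projected gradient descent (PGD) halves its error in about $p/n$ iterations, where $p$ is the dimension and $n$ the sample size. We show that clipping the residuals at an order statistic makes every iteration halve the error, until the statistical error is reached. This holds for any closed constraint set, at the same sample size and cost per step. We also sharpen the statistical error to
$$\sigma\Big(\frac{\omega}{\sqrt n}+\frac{\gamma}{n}\log\frac{en}{\gamma}\Big),$$
where $\sigma$ is the noise level and $\omega,\gamma$ are the Gaussian and $\gamma_1$ complexities of the tangent ball. Two lower bounds accompany this result. No fixed step size gives ordinary PGD a dimension-free rate. Moreover, the error above, including its logarithm, is optimal among algorithms that access the constraint through at most $e^{c\omega^2}$ projections.

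## I. Introduction

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. copies of a pair $(x,y)\in\mathbb R^p\times\mathbb R$, where $x$ is centered with identity covariance. Whatever the relation between $x$ and $y$, the risk $\mathbb E(y-\langle\theta,x\rangle-\mu)^2$ is minimized by the *best linear model*
$$\beta^\star=(\theta^\star,\mu^\star)=(\mathbb E[yx],\,\mathbb E[y]).$$
To estimate it when $n\ll p$, we assume that $\theta^\star$ belongs to a closed set $\mathcal K=\{\theta:\mathcal R(\theta)\le R\}$ given by a regularizer $\mathcal R$. Let $X$ be the data matrix, $\mathbf y$ the label vector, $A=[X\ \mathbf 1]$ and $\mathcal K_{\rm ext}=\mathcal K\times\mathbb R$. PGD is the iteration
$$\beta_{\tau+1}=\mathcal P_{\mathcal K_{\rm ext}}\big(\beta_\tau+\eta A^T(\mathbf y-A\beta_\tau)\big).\tag{1}$$

Sattar and Oymak [1, Theorem III.4] analyzed (1) for subexponential data and convex $\mathcal K$. Let $\omega_n(\mathcal C)$ be the perturbed width of the tangent ball, recalled in Section II. For $n\gtrsim(\omega_n(\mathcal C)+t)^2$, they show that with high probability
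$$\|\beta_\tau-\beta^\star\|\le\Big(1-\frac{cn}{(n+p)\log^3(n+p)}\Big)^{\tau}\|\beta_0-\beta^\star\|+C\sigma\frac{(\omega_n(\mathcal C)+t)\log n}{\sqrt n}.\tag{2}$$
This rate deteriorates as $p/n$ grows. The convexity assumption excludes sparsity and rank constraints, and the error carries a factor $\log n$.

One change to the algorithm addresses all three issues. Let $\operatorname{clip}(\cdot,B)$ project each coordinate onto $[-B,B]$. For $r\in\mathbb R^n$, let $\mathcal W_k(r)=\operatorname{clip}(r,B)$, where $B$ is the $k$-th largest of $|r_1|,\dots,|r_n|$. *Clipped PGD* is
$$\beta_{\tau+1}=\mathcal P_{\mathcal K_{\rm ext}}\Big(\beta_\tau+\frac1nA^T\,\mathcal W_k(\mathbf y-A\beta_\tau)\Big).\tag{3}$$
Each step takes $O(np)$ operations and one projection. The algorithm reuses the same sample throughout and does not need the noise level.

### A. Relation to Prior Work

The tangent-cone analysis of PGD comes from [2] and the perturbed width from [3]. For subgaussian data, Mendelson's multiplier inequality [4] already removes the logarithm in [1], so we concentrate on subexponential inputs. Genzel and Kipp [5] study the convex least-squares estimator for such inputs, allowing anisotropy and local complexities. When only a subexponential norm bound is available, their multiplier term has order $\sigma\gamma/\sqrt n$. Their guarantees concern the minimizer and give no iteration count.

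Fast iterations are known for particular constraints. Foucart and Lecué [6] and Foucart and Subramanian [7] use the signs of the residuals to recover sparse vectors and low-rank matrices from subexponential measurements. They treat worst-case noise, so their error bounds do not vanish as $n$ grows. Coordinatewise robust gradients [8], [9] need fewer moments of the inputs than we do, but they rely on sparsity and on sample splitting.

For general classes, tournaments, trimmed means and chained estimators [10]–[12] give strong statistical guarantees under heavy tails. They search over the class and do not bound the number of projections. Recent counterexamples [13], [14] show that Gaussian width does not control restricted eigenvalues under heavy tails, and [13] achieves this by placing complexity at a very small scale. Our projection lower bound shares that feature. It holds for subexponential inputs, covers all projection-based algorithms, and determines the error rate.

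Several ingredients are classical. Clipping residuals goes back to Huber [15], and truncating gradients by an order statistic appears in [16]. Splitting an empirical process into a bounded part and a few large coordinates is used in [17], [18]. Hiding one extra vertex of a convex body from an oracle is a standard lower-bound device [19].

### B. Contributions

- **Dimension-free rate for any regularizer.** Under the sample-size condition of [1], clipped PGD contracts by a factor of at most $1/2$, without convexity. The factor tends to zero as $n$ grows.
- **Sharper statistical error.** For the standard regularizers, the factor $\log n$ disappears. This remains true if the residual has only $q>2$ moments and some labels are corrupted. We also sharpen the error bound for the original iteration (1).
- **Matching lower bounds.** Iteration (1) can need order $p/n$ steps. Our error bound and sample size are optimal up to constants among projection-based algorithms.

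### C. Paper Organization

Section II fixes the setting. Sections III and IV state the upper and lower bounds, which are proved in Section V. Section VI concludes, and the Appendix proves the supporting lemmas.

## II. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The Euclidean and nuclear unit balls are $\mathcal B^p$ and $\mathcal B_*$, and $\operatorname{rad}(S)=\sup_{v\in S}\|v\|$. The projection $\mathcal P_S$ may return any nearest point. Constants $c,C$, and those hidden in $\lesssim$, are absolute, except that they may depend on the moment order $q$ when it appears.

Put $z=(x,1)$ and $w=y-\langle z,\beta^\star\rangle$, so that
$$\mathbb E[zz^T]=I,\qquad\mathbb E[wz]=0.\tag{4}$$
Let $\mathbf w=(w_i)_{i\le n}$ and $h_\tau=\beta_\tau-\beta^\star$. The *tangent ball* is
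$$\mathcal C=\operatorname{cl}\{s(\theta-\theta^\star):s\ge0,\ \theta\in\mathcal K\}\cap\mathcal B^p .$$
Define $\mathcal C_{\rm ext}$ in the same way from $\mathcal K_{\rm ext}$ and $\beta^\star$. Then $\mathcal C_{\rm ext}\subset\mathcal C\times[-1,1]$.

**Definition II.1 (Data model [1]).** Let $\|\xi\|_{\psi_1}=\sup_{j\ge1}\|\xi\|_{L_j}/j$. The input $x$ is *isotropic subexponential* if it is centered, has identity covariance, and $\|\langle x,v\rangle\|_{\psi_1}\lesssim\|v\|$ for all $v$. The dataset is *$\sigma$-subexponential* if in addition $\|w\|_{\psi_1}\le\sigma$.

**Definition II.2 (Widths [3]).** For a bounded set $S$ and a standard Gaussian vector $g$, let
$$\omega(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle,\qquad\gamma_a(S)=\inf\sup_{v\in S}\sum_{j\ge0}2^{j/a}\operatorname{dist}(v,S_j).$$
The infimum is over subsets $S_j\subset S$ with $|S_0|=1$ and $|S_j|\le2^{2^j}$. Fix an absolute constant $R_0\ge60$. A *skeleton* is a compact set $S$ with $\operatorname{rad}(S)\le R_0$ and $\mathcal C\subset\operatorname{conv}(S)$. The *perturbed width* $\omega_n(\mathcal C)$ is the infimum of $\omega(S)+\gamma_1(S)/\sqrt n$ over skeletons.

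We use the following standard facts [21].

- A finite set satisfies $\omega(S)\lesssim\operatorname{rad}(S)\sqrt{\log|S|}$ and $\gamma_1(S)\lesssim\operatorname{rad}(S)\log|S|$.
- Both functionals are subadditive, up to a constant, under Minkowski sums and Cartesian products.
- The unit sphere of $\mathbb R^d$ has a $1/2$-net $N_d$ with $|N_d|\le5^d$ and $\mathcal B^d\subset2\operatorname{conv}(N_d)$.

For the constraints in Table I, the usual nets of subspaces, sparse vectors and low-rank matrices give a finite skeleton with $\log|S|\lesssim D$. Hence $\omega(S)^2+\gamma_1(S)\lesssim D$; see [3].

| Constraint | Model for $\theta^\star$ | $D$ |
|---|---|---|
| Subspace | in a subspace of dimension $s$ | $s$ |
| $\ell_0$ or $\ell_1$ | $s$ nonzero entries | $s\log(ep/s)$ |
| Rank or nuclear norm | $\sqrt p\times\sqrt p$ matrix of rank $s$ | $s\sqrt p$ |

*Table I. Standard constraints, with $R=\mathcal R(\theta^\star)$.*

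**Technical approach.** With subexponential rows, $A/\sqrt n$ need not be close to an isometry on $\mathcal C_{\rm ext}$. We show that it is close to one after subtracting from each $Au$ a vector of small $\ell_1$ norm. Such a correction has little effect when paired with a vector of small $\ell_\infty$ norm, and the clipped residual is such a vector.

## III. Main Results

Throughout this section, fix a skeleton $S$ and numbers $\omega\ge\omega(S)$, $\gamma\ge\gamma_1(S)$ and $t\ge1$. Assume that
$$n\ge C_0\big(\omega+\gamma/\sqrt n+t\big)^2\tag{5}$$
for a large enough constant $C_0$. For a nearly optimal skeleton, this is the condition $n\gtrsim(\omega_n(\mathcal C)+t)^2$ of [1]. Set
$$\phi(s)=s\log(e/s),\qquad\varepsilon=\frac{\omega+t}{\sqrt n}+\phi\Big(\frac\gamma n\Big).$$
On $[0,1]$, the function $\phi$ is increasing and concave, and $\phi(s)\le2\sqrt s$.

**Theorem III.1 (Subexponential data).** Let the dataset be $\sigma$-subexponential and let $\mathcal K$ be any closed set containing $\theta^\star$. Let $k$ be the smallest positive integer with $k\log(en/k)\ge\gamma+t^2$. With probability at least $1-4e^{-t^2}$, for all $\beta_0\in\mathcal K_{\rm ext}$ and all $\tau$, the iterates (3) satisfy
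$$\|\beta_\tau-\beta^\star\|\le(C\varepsilon)^\tau\|\beta_0-\beta^\star\|+C\sigma\varepsilon,\qquad\text{where }C\varepsilon\le\tfrac12 .$$
On the same event, the bound still holds if up to $k/4$ labels are replaced by arbitrary values.

To compare with (2), let $s=(\omega+\gamma/\sqrt n+t)/\sqrt n$. The error in (2) has order $\sigma s\log n$, whereas $\varepsilon\le2s\log(e/s)\lesssim s\log n$. If $\gamma\lesssim\omega^2$, then $\varepsilon\lesssim(\omega+t)/\sqrt n$, with no logarithm.

The residual need not be subexponential.

**Theorem III.2 (Heavy-tailed residual).** Let $x$ be isotropic subexponential, let $\|w\|_{L_q}\le\sigma$ for some $q>2$, and let $\mathcal K\ni\theta^\star$ be closed. Put $\alpha=k/n$ and $\ell=\log(e/\alpha)$, and suppose that $t^2\le k\le cn$ and $k\ell\ge\gamma+t^2$. With probability at least $1-4e^{-t^2}$, for all $\beta_0\in\mathcal K_{\rm ext}$ and all $\tau$, the iterates (3) satisfy
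$$\|h_\tau\|\le\rho^\tau\|h_0\|+C\sigma\Big(\frac{\omega+t}{\sqrt n}+\alpha^{1-1/q}\ell\Big),\qquad\rho=C\Big(\frac{\omega+t}{\sqrt n}+\alpha\ell^2\Big)\le\frac12 .$$
Again, up to $k/4$ labels may be corrupted.

Both $\alpha\ell^2$ and $\alpha^{1-1/q}\ell$ are $O(\sqrt\alpha)$, which gives the following.

**Corollary III.3.** Take any constraint in Table I and data as in Theorem III.2. Let $k=\lceil D+t^2\rceil$ and $n\ge Ck$. With probability at least $1-4e^{-t^2}$,
$$\|h_\tau\|\le\Big(C\sqrt{\tfrac{D+t^2}{n}}\Big)^{\tau}\|h_0\|+C\sigma\sqrt{\tfrac{D+t^2}{n}} .$$

The sharper error also holds for the algorithm of [1], with a weaker dependence on $t$.

**Theorem III.4 (Ordinary PGD).** Let the dataset be $\sigma$-subexponential and let $\mathcal K\ni\theta^\star$ be closed and convex. With probability at least $1-5e^{-t^2}$, for all $0<\eta\le\|A\|_{\rm op}^{-2}$, $\beta_0\in\mathcal K_{\rm ext}$ and $\tau$, the iterates (1) satisfy
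$$\|h_\tau\|\le(1-\eta n/2)^{\tau/2}\|h_0\|+C\sigma\big(\varepsilon+t^2/\sqrt n\big).$$

These results rest on the two estimates below. In both, $x$ is isotropic subexponential and $k\le n$ is any positive integer with $k\ell\ge\gamma+t^2$. We write
$$\alpha=\frac kn,\qquad\ell=\log\frac e\alpha,\qquad\Delta(\lambda)=\frac{\omega+t}{\sqrt n}+\alpha\ell\lambda .$$

### A. Controlling the Convergence Rate

Let $T=(S\cup\{0\})\times[-1,1]$, so that $\mathcal C_{\rm ext}\subset\operatorname{conv}(T)$. For each $u\in\mathcal C_{\rm ext}$, fix a finite convex combination $u=\sum_jc_ju_j$ with $u_j\in T$. For a large constant $C_1$, define
$$a(u)=\sum_jc_j\operatorname{clip}(Au_j,C_1\ell).$$
This vector is used only in the analysis.

**Theorem III.5 (Isometry up to an $\ell_1$ correction).** With probability at least $1-2e^{-t^2}$, for all $u,v\in\mathcal C_{\rm ext}$,
$$\|a(u)\|_\infty\lesssim\ell,\qquad\|Au-a(u)\|_1\lesssim k\ell,\qquad\Big|\frac1n\langle a(u),a(v)\rangle-\langle u,v\rangle\Big|\lesssim\Delta(\ell).\tag{6}$$

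### B. Bounding the Error due to the Residual

**Theorem III.6 (Clipped residual).** Assume one of the following:

- (a) $\|w\|_{\psi_1}\le\sigma$ and $\lambda=\ell$;
- (b) $\|w\|_{L_q}\le\sigma$ for some $q>2$, $k\ge t^2$, and $\lambda=\alpha^{-1/q}$.

Let $\bar{\mathbf w}=\operatorname{clip}(\mathbf w,C_1\sigma\lambda)$. With probability at least $1-2e^{-t^2}$, there is a set $J$ of at most $k/4$ indices such that
$$\sum_{i\notin J}|w_i-\bar w_i|\lesssim\sigma k\lambda,\qquad\sup_{u\in\mathcal C_{\rm ext}}\frac1n|\langle\bar{\mathbf w},a(u)\rangle|\lesssim\sigma\Delta(\lambda).\tag{7}$$

## IV. Lower Bounds

We first show that no analysis of (1) can give a dimension-free rate uniformly over starting points.

**Theorem IV.1 (Ordinary PGD is slow).** Let $p=d^2$ and $n\le p/8$. There are a $0$-subexponential data distribution and a closed convex set $\mathcal K\ni\theta^\star$, with a skeleton satisfying $\omega(S)^2+\gamma_1(S)\lesssim\sqrt p$, such that the following holds. For every sample and every $\eta>0$, there is $\beta_0\in\mathcal K_{\rm ext}\setminus\{\beta^\star\}$ for which the iterates (1) satisfy
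$$\|h_\tau\|\ge(1-4n/p)^\tau\|h_0\|\qquad\text{for all }\tau .$$
The same holds when $\mathcal K$ is the set of $d\times d$ matrices of rank at most one.

For $C\sqrt p\le n\le p/8$, these instances satisfy (5), and clipped PGD contracts by $O(p^{1/4}/\sqrt n)$ per step.

We next consider all algorithms that use the constraint as PGD does. A *$Q$-projection algorithm* receives the data and may evaluate $\mathcal P_{\mathcal K}$ at no more than $Q$ adaptively chosen points. It has no other access to $\mathcal K$. Its computation and randomization are unrestricted, and it outputs any $\hat\theta\in\mathbb R^p$.

**Theorem IV.2 (Optimality).** Let $n\ge3$ and $\sigma>0$, and let $m,\gamma$ be integers with $\log n\le m\le\gamma\le n$. Set $p=10^8n^4$. For every $e^m$-projection algorithm, there are a $\sigma$-subexponential data distribution and a closed convex set $\mathcal K\ni\theta^\star$, with a skeleton satisfying $\omega(S)\lesssim\sqrt m$ and $\gamma_1(S)\lesssim\gamma$, such that with probability at least $0.9$,
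$$\|\hat\theta-\theta^\star\|\ge c\sigma\Big(\sqrt{\frac mn}+\frac\gamma n\log\frac{en}\gamma\Big).$$
If $\gamma=n$, there is also such an instance with $w=0$ and $\theta^\star\ne0$ on which $\|\hat\theta-\theta^\star\|\ge\|\theta^\star\|/4$ with probability at least $0.9$.

The first claim matches Theorem III.1 at constant confidence. The second shows that the perturbed width in the sample-size condition cannot be replaced by the Gaussian width. This holds even without noise, and even with superpolynomially many projections (take $m=\lceil\sqrt n\rceil$).

## V. Proofs of Main Theorems

### A. Proof of Theorems III.1 and III.2

Work on the event where (6) and (7) hold. Fix an iterate and write $h=h_\tau=\|h\|v$ with $v\in\mathcal C_{\rm ext}$. Let $r=\mathbf y-A\beta_\tau$, computed with the possibly corrupted labels. Set
$$\hat r=\mathcal W_k(r),\qquad\bar r=\bar{\mathbf w}-\|h\|a(v),\qquad\Lambda=\ell\|h\|+\sigma\lambda .$$

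*1) The clipped residual is close to $\bar r$.* Let $J'$ consist of $J$ and the corrupted indices, so $|J'|\le k/2$. Outside $J'$, the vector $r$ agrees with $\mathbf w-Ah$. By (6) and (7),
$$\|\bar r\|_\infty\le C\Lambda,\qquad\sum_{i\notin J'}|r_i-\bar r_i|\le Ck\Lambda .$$
Let $J''$ index the $k$ largest entries of $|r|$. Since $|J''\setminus J'|\ge k/2$, some $i\in J''$ has $|r_i-\bar r_i|\le2C\Lambda$. The clipping level is therefore at most $3C\Lambda$.

Outside $J'\cup J''$ we have $\hat r_i=r_i$. On the remaining indices, of which there are at most $3k/2$, we have $|\hat r_i-\bar r_i|\le4C\Lambda$. Thus
$$\|\hat r\|_\infty\le3C\Lambda,\qquad\|\hat r-\bar r\|_1\le7Ck\Lambda .$$
For every $u\in\mathcal C_{\rm ext}$, it follows that
$$|\langle\hat r,Au\rangle-\langle\bar r,a(u)\rangle|\le\|\hat r\|_\infty\|Au-a(u)\|_1+\|\hat r-\bar r\|_1\|a(u)\|_\infty\lesssim k\ell\Lambda.\tag{8}$$

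*2) One step contracts.* Put $g=h+A^T\hat r/n$. By (8), and then (6) and (7), every $u\in\mathcal C_{\rm ext}$ satisfies
$$\begin{aligned}\langle u,g\rangle&\le\|h\|\Big(\langle u,v\rangle-\frac{\langle a(u),a(v)\rangle}n\Big)+\frac{\langle\bar{\mathbf w},a(u)\rangle}n+C\alpha\ell\Lambda\\&\lesssim\Delta(\ell)\|h\|+\sigma\Delta(\lambda).\end{aligned}$$
The vector $h_{\tau+1}$ is a nearest point to $g$ in $\mathcal K_{\rm ext}-\beta^\star$, and this set contains $0$. Hence $\|h_{\tau+1}-g\|\le\|g\|$, that is, $\|h_{\tau+1}\|^2\le2\langle h_{\tau+1},g\rangle$. Taking $u$ to be the direction of $h_{\tau+1}$ gives
$$\|h_{\tau+1}\|\le C\Delta(\ell)\|h_\tau\|+C\sigma\Delta(\lambda).\tag{9}$$
In case (b), condition (5) and $k\le cn$ give $C\Delta(\ell)\le1/2$. Iterating (9) proves Theorem III.2.

*3) The choice of $k$ in Theorem III.1.* We claim that $\Delta(\ell)\lesssim\varepsilon$. Put $\Gamma=\gamma+t^2$. By (5), $\Gamma\le n$, so $k\le n$ exists.

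If $k=1$, then $\alpha\ell^2=\log^2(en)/n\lesssim n^{-1/2}$. If $k\ge2$, minimality gives
$$k\ell\le2(k-1)\log\frac{en}{k-1}<2\Gamma.$$
Also $\Gamma/n\le\phi(\alpha)\le2\sqrt\alpha$, so $\ell\le3\log(en/\Gamma)$. Therefore
$$\alpha\ell^2\le6\phi(\Gamma/n)\le6\phi(\gamma/n)+12t/\sqrt n,$$
which proves the claim. Finally, (5) gives $\varepsilon\le2\phi(C_0^{-1/2})$, which is as small as we wish when $C_0$ is large. Iterating (9) with $\lambda=\ell$ proves Theorem III.1. ∎

### B. Proof of Theorem III.4

We need the following lemma, proved in the Appendix.

**Lemma V.1.** In case (a) of Theorem III.6, each of the bounds
$$\|\mathbf w-\bar{\mathbf w}\|_1\lesssim\sigma k\ell,\qquad\|\mathbf w-\bar{\mathbf w}\|\lesssim\sigma(\sqrt n\,\alpha+t^2)$$
holds with probability at least $1-e^{-t^2}$.

Choose $k$ as in Theorem III.1, so that $\alpha\le\Delta(\ell)\lesssim\varepsilon$. Assume (6), (7) and the second bound of the lemma. Every unit vector $v\in\mathcal C_{\rm ext}$ satisfies
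$$\|Av\|^2\ge\|a(v)\|^2-2\|a(v)\|_\infty\|Av-a(v)\|_1\ge n(1-C\varepsilon)\ge n/2$$
and
$$|\langle\bar{\mathbf w},Av\rangle|\le|\langle\bar{\mathbf w},a(v)\rangle|+\|\bar{\mathbf w}\|_\infty\|Av-a(v)\|_1\lesssim n\sigma\varepsilon .$$
So for $h\in\mathcal K_{\rm ext}-\beta^\star$ we have $\langle\mathbf w,Ah\rangle\le M\|Ah\|$, where $M=C\sigma(\sqrt n\,\varepsilon+t^2)$. On this set, the excess loss $F(h)=\frac12\|Ah\|^2-\langle\mathbf w,Ah\rangle$ is therefore at least $-M^2/2$.

The vector $h_{\tau+1}$ minimizes
$$G(h)=F(h_\tau)+\langle\nabla F(h_\tau),h-h_\tau\rangle+\frac1{2\eta}\|h-h_\tau\|^2$$
over the convex set $\mathcal K_{\rm ext}-\beta^\star$. Moreover $F\le G$, because $\eta\|A\|_{\rm op}^2\le1$. Strong convexity of $G$ yields
$$F(h_{\tau+1})\le G(0)-\frac{\|h_{\tau+1}\|^2}{2\eta}=-\frac12\|Ah_\tau\|^2+\frac{\|h_\tau\|^2-\|h_{\tau+1}\|^2}{2\eta}.$$
Hence $\|h_{\tau+1}\|^2\le(1-\eta n/2)\|h_\tau\|^2+\eta M^2$. The column of ones in $A$ ensures $\eta n\le1$. Iterating gives
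$$\|h_\tau\|^2\le(1-\eta n/2)^\tau\|h_0\|^2+2M^2/n.\qquad∎$$

### C. Proof of Theorem III.5

We use a standard chaining bound, derived in the Appendix.

**Lemma V.2.** Let $\mathcal T$ be $T$ or $T\times T$. Let $(f_u)_{u\in\mathcal T}$ be functions of $(x,y)$, continuous in $u$, with $f_0=0$. Suppose that for all integers $j\ge2$,
$$\mathbb E|f_u-f_v|^j\le j!\,\nu^2b^{j-2}\|u-v\|^j .$$
Then with probability at least $1-e^{-t^2}$,
$$\sup_{u\in\mathcal T}\Big|\frac1n\sum_{i=1}^nf_u(x_i,y_i)-\mathbb Ef_u\Big|\lesssim\nu\,\frac{\omega+t}{\sqrt n}+b\,\frac{\gamma+t^2}n .$$

The bounds in (6) pass to convex combinations, by the triangle inequality and bilinearity. It thus suffices to prove them for $u,v\in T$, with $\operatorname{clip}(Au,L)$ in place of $a(u)$, where $L=C_1\ell$. The first bound is then immediate.

Write $\xi_u=\langle z,u\rangle$ and $\bar\xi_u=\operatorname{clip}(\xi_u,L)$. We have $\|\xi_u\|_{L_j}\le Cj\|u\|$. For $C_1$ large, Markov's inequality with $j=4\ell$ gives
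$$\mathbb P(|\xi_u|>L)\le\alpha^4\qquad(u\in T).\tag{10}$$

*1) The $\ell_1$ bound.* Let $f_u=|\xi_u-\bar\xi_u|=(|\xi_u|-L)_+$. Then
$$|f_u-f_v|\le|\xi_{u-v}|\,\mathbf 1\{\max(|\xi_u|,|\xi_v|)>L\}.$$
Cauchy–Schwarz and (10) give $\mathbb E|f_u-f_v|^j\le(Cj)^j\alpha^2\|u-v\|^j$ and $\mathbb Ef_u\lesssim\alpha^2$. Since $j^j\le e^jj!$, Lemma V.2 applies with $\nu\lesssim\alpha$ and $b\lesssim1$. Thus
$$\sup_{u\in T}\frac1n\|Au-\operatorname{clip}(Au,L)\|_1\lesssim\alpha^2+\alpha\frac{\omega+t}{\sqrt n}+\frac{\gamma+t^2}n\lesssim\alpha\ell .$$

*2) The inner products.* Let $f_{u,v}=\bar\xi_u\bar\xi_v$, indexed by $T\times T$. Clipping is $1$-Lipschitz, so
$$|f_{u,v}-f_{u',v'}|\le|\xi_{u-u'}||\bar\xi_v|+|\xi_{v-v'}||\bar\xi_{u'}| .$$
For $j\ge2$,
$$\mathbb E|\xi_{u-u'}|^j|\bar\xi_v|^j\le L^{j-2}\|\xi_v\|_{L_4}^2\|\xi_{u-u'}\|_{L_{2j}}^j\le(Cj)^jL^{j-2}\|u-u'\|^j,$$
and the other term is bounded in the same way. Lemma V.2 applies with $\nu\lesssim1$ and $b\lesssim\ell$, so the empirical mean of $f_{u,v}$ is uniformly within $C\Delta(\ell)$ of its expectation. By (4) and (10),
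$$|\mathbb Ef_{u,v}-\langle u,v\rangle|\le\mathbb E\big[|\xi_u\xi_v|\,\mathbf 1\{\max(|\xi_u|,|\xi_v|)>L\}\big]\lesssim\alpha^2\le\Delta(\ell).\qquad∎$$

### D. Proof of Theorem III.6

The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. Put $\bar w=\operatorname{clip}(w,C_1\lambda)$.

*1) The first bound in (7).* In case (a), take $J=\emptyset$ and use Lemma V.1. In case (b), take $J=\{i:|w_i|>C_1\lambda\}$, so that the sum vanishes. The variable $|J|$ is binomial with mean at most $k/C_1^2$. For $C_1\ge25$, the Chernoff bound gives
$$\mathbb P(|J|>k/4)\le(4e/C_1^2)^{k/4}\le e^{-k}\le e^{-t^2}.$$

*2) The second bound in (7).* By linearity it suffices to treat $f_u=\bar w\bar\xi_u$ for $u\in T$. In case (a), set $q=4$. Hölder's inequality gives
$$\mathbb E|f_u-f_v|^j\le(C_1\lambda)^{j-2}\|w\|_{L_q}^2\|\xi_{u-v}\|^j_{L_{jq/(q-2)}}\le(Cj)^j\lambda^{j-2}\|u-v\|^j .$$
Lemma V.2 applies with $\nu\lesssim1$ and $b\lesssim\lambda$, and bounds the deviation from the mean by $C\Delta(\lambda)$.

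To bound the mean, note that $\mathbb E|w-\bar w|\lesssim\alpha\lambda$. In case (a), this follows from Cauchy–Schwarz and the analogue of (10) for $w$. In case (b), it follows from $\mathbb E[|w|\mathbf 1\{|w|>\lambda\}]\le\lambda^{1-q}=\alpha\lambda$. Since $\mathbb E[w\xi_u]=0$,
$$\begin{aligned}|\mathbb Ef_u|&\le\mathbb E\big[|w||\xi_u-\bar\xi_u|\big]+L\,\mathbb E|w-\bar w|\\&\le\|w\|_{L_2}\|\xi_u\|_{L_4}\,\alpha+C\alpha\ell\lambda\lesssim\Delta(\lambda).\qquad∎\end{aligned}$$

### E. Proof of Theorem IV.1

Identify $\mathbb R^p$ with the $d\times d$ matrices. Both lower bounds use rank-one inputs.

**Lemma V.3.** Let $b$ be uniform on $\{\pm1\}^d$. Let $g$ be independent of $b$, and either uniform on $\{\pm1\}^d$ or standard Gaussian. Then $x=gb^T$ is isotropic subexponential. Moreover, the set $N_*=\{uv^T:u,v\in N_d\}$ satisfies $\log|N_*|\lesssim d$ and $\mathcal B_*\subset4\operatorname{conv}(N_*)$.

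Take $g$ uniform on $\{\pm1\}^d$ and $y=0$, so that $\beta^\star=0$. With $E=e_1e_1^T$, consider the closed cones
$$\mathcal K_1=\{s(E+W/2):s\ge0,\ W\in\mathcal B_*\},\qquad\mathcal K_2=\{W:\operatorname{rank}W\le1\}.$$
The cone $\mathcal K_1$ is convex. Both tangent balls lie in $3\mathcal B_*$, so $12N_*$ is a skeleton with the required widths.

The iteration is $h_{\tau+1}=\mathcal P_{\mathcal K_{\rm ext}}(Mh_\tau)$, where $M=I-\eta A^TA$ is symmetric. Projection onto any closed cone satisfies
$$\|h_{\tau+1}\|=\max_{u\in\mathcal C_{\rm ext}}\langle u,Mh_\tau\rangle,\qquad\langle h_{\tau+1},Mh_\tau\rangle=\|h_{\tau+1}\|^2 .$$
Hence
$$\|h_{\tau+2}\|\|h_\tau\|\ge\langle h_\tau,Mh_{\tau+1}\rangle=\|h_{\tau+1}\|^2,$$
so the ratios $\|h_{\tau+1}\|/\|h_\tau\|$ are nondecreasing. It therefore suffices to find nonzero $u,v\in\mathcal K\times\{0\}$ with
$$\langle u,Mv\rangle\ge(1-4n/p)\|u\|\|v\|,$$
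and to start from $h_0=v$.

Let $W=x_1/d$. Then $\|W\|=\|W\|_*=1$ and $\|XW\|^2\ge p$, while $\|XE\|^2=n$.

- If $\eta<4/p$, take $u=v=E$. Then $\langle u,Mv\rangle=1-\eta n$.
- If $\eta\ge4/p$ and $\mathcal K=\mathcal K_2$, take $u=-v=W$. Then $\langle u,Mv\rangle\ge\eta p-1\ge1$.
- If $\eta\ge4/p$ and $\mathcal K=\mathcal K_1$, take $u=E+W/2$ and $v=E-W/2$. Then
$$\langle u,Mv\rangle\ge\tfrac34+\eta\big(\tfrac p4-n\big)\ge\tfrac54=\tfrac12(\|u\|^2+\|v\|^2)\ge\|u\|\|v\|.\qquad∎$$

### F. Proof of Theorem IV.2

It suffices to prove the two terms separately and use the instance that gives the larger one.

The term $\sqrt{m/n}$ is classical. Let $\mathcal K$ be the span of the first $m$ coordinates, with skeleton $2N_m$, and let $X_m$ be the corresponding columns of $X$. Use Gaussian inputs, independent $\mathcal N(0,\sigma^2)$ noise, and the prior $\theta^\star\sim\mathcal N(0,\sigma^2I_m)$. The posterior is Gaussian with covariance $\sigma^2(I+X_m^TX_m)^{-1}$, which dominates $c\sigma^2I/n$ with probability at least $0.99$. Anderson's inequality then gives the bound.

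For the second term, we attach one random vertex to a fixed convex body.

*1) The instances.* Let $d=10^4n^2$, so that $p=d^2$. Set
$$\alpha_0=\frac\gamma{3n},\qquad L_0=\log\frac e{\alpha_0},\qquad\varrho=\sqrt{2/\pi}\,\alpha_0L_0,\qquad\mathcal K_0=\frac{20\gamma}d\,\mathcal B_*+\frac{4\sqrt m}d\,\mathcal B^p .$$
Note that $\phi(\gamma/n)/4\le\varrho\le1$. Let $x=gb^T$ as in Lemma V.3, with $g$ Gaussian, and let $U$ be independent and uniform on $[0,1]$. For a $d\times d$ matrix $V$, define
$$\mathcal K_V=\varrho\operatorname{conv}(\{V\}\cup\mathcal K_0),\qquad y=L_0\,\mathbf 1\{U\le\alpha_0\|Vb\|\}\operatorname{sign}\langle x,V\rangle .$$
Call $V$ *regular* if $1/2\le\|V\|\le2$ and $\|V\|_{\rm op}\le3/\sqrt d$.

**Lemma V.4.** If $V$ is regular, then $\theta^\star=\varrho V$ and the dataset is $5$-subexponential. The tangent ball of $\mathcal K_V$ has a skeleton with $\omega(S)\lesssim\sqrt m$ and $\gamma_1(S)\lesssim\gamma$.

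By rescaling, we may assume $\sigma=5$. Draw $V$ with i.i.d. $\mathcal N(0,1/p)$ entries, independently of $(x_i,U_i)_{i\le n}$. Standard Gaussian norm bounds show that $V$ is regular with probability at least $0.99$.

*2) The labels reveal little about $V$.* Define
$$y_i'=L_0\mathbf 1\{U_i\le\alpha_0\}\operatorname{sign}\langle x_i,V\rangle.$$
Since $\|Vb\|^2\sim\chi^2_d/d$, we have $\mathbb E\big|\|Vb\|-1\big|\le\sqrt{2/d}$. Thus
$$\mathbb P(\mathbf y\ne\mathbf y')\le n\alpha_0\sqrt{2/d}\le0.01 .$$

Let $\mathcal I=\{i:U_i\le\alpha_0\}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto $\operatorname{span}\{x_i:i\in\mathcal I\}$. Let $\mathcal F$ be the $\sigma$-field generated by $(x_i,U_i)_{i\le n}$, by $\Pi V$, and by the algorithm's random seed. Then $\mathbf y'$ is $\mathcal F$-measurable. Given $\mathcal F$, the matrix $V^\perp=V-\Pi V$ is centered Gaussian with covariance $(I-\Pi)/p$.

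The matrix $\Pi V$ is a combination of $|\mathcal I|$ rank-one matrices, so $\|\Pi V\|_*\le\sqrt{|\mathcal I|}\,\|\Pi V\|$. Given $(x_i,U_i)_{i\le n}$, the mean of $\|\Pi V\|^2$ is at most $|\mathcal I|/d^2$. Hence $\mathbb E\|\Pi V\|_*\le\mathbb E|\mathcal I|/d\le\gamma/d$. With probability at least $0.95$,
$$\|\Pi V\|_*\le20\gamma/d.\tag{11}$$

*3) The projections reveal nothing more.* Simulate the algorithm on the labels $\mathbf y'$, answering each query $q_j$ with $\pi_j=\mathcal P_{\varrho\mathcal K_0}(q_j)$. The vectors $\zeta_j=q_j-\pi_j$ and the simulated output $\hat\theta'$ are $\mathcal F$-measurable. By the Gaussian tail bound and a union bound, with probability at least $1-e^me^{-8m}\ge0.99$,
$$\langle\zeta_j,V^\perp\rangle\le\frac{4\sqrt m}d\|\zeta_j\|\qquad\text{for all }j.\tag{12}$$

Assume (11) and (12). If $\zeta_j\neq0$, the point
$$W_j=\Pi V+\frac{4\sqrt m}d\,\frac{\zeta_j}{\|\zeta_j\|}$$
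lies in $\mathcal K_0$. Therefore
$$\langle\zeta_j,\varrho V\rangle\le\langle\zeta_j,\varrho W_j\rangle\le\langle\zeta_j,\pi_j\rangle,$$
where the last step is the optimality condition for $\pi_j$. The inequality $\langle\zeta_j,\theta-\pi_j\rangle\le0$ thus holds at $\theta=\varrho V$ as well as on $\varrho\mathcal K_0$, and hence on all of $\mathcal K_V$. It is trivial when $\zeta_j=0$.

It follows that $\pi_j=\mathcal P_{\mathcal K_V}(q_j)$ for every $j$. If also $\mathbf y=\mathbf y'$, induction on $j$ shows that the real and simulated runs coincide, so $\hat\theta=\hat\theta'$.

*4) Conclusion.* Apply Anderson's inequality to $V^\perp$, conditionally on $\mathcal F$:
$$\mathbb P\big(\|\hat\theta'-\varrho V\|<\varrho/2\big)\le\mathbb P(\chi^2_{p-n}<p/4)\le0.01 .$$
The five exceptional events have total probability at most $0.09$. By averaging, there is a regular $V$ for which, with probability at least $0.9$,
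$$\|\hat\theta-\theta^\star\|\ge\varrho/2\ge\phi(\gamma/n)/8.$$

For the noiseless claim, take $\gamma=n$, $\varrho=1$, $y=y'=\langle x,V\rangle$ and $\mathcal I=\{1,\dots,n\}$. Then $\theta^\star=V$. The skeleton of Lemma V.4 still applies, because the tangent ball does not depend on $\varrho$. Steps 2–4 give $\|\hat\theta-V\|\ge1/2\ge\|V\|/4$. ∎

## VI. Conclusion

Clipping the residuals gives PGD a dimension-free convergence rate for subexponential inputs and arbitrary closed constraints. For subexponential data, its error and sample size are optimal among projection-based algorithms, as functions of the two width parameters.

This optimality is a worst-case statement in high dimension. It does not rule out better algorithms that exploit an explicit description of a particular constraint. We also have not shown that the last term of Theorem III.2 is sharp. Finally, choosing $k$ requires an upper bound on $\gamma_1(S)$, and a data-driven choice would be useful.

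## VII. Appendix

We use Bernstein's inequality in the following form. Suppose $\mathbb E|f|^j\le j!\,\nu^2b^{j-2}$ for all integers $j\ge2$, and let $f_1,\dots,f_n$ be i.i.d. copies of $f$. Then for every $s>0$, with probability at least $1-2e^{-s}$,
$$\Big|\frac1n\sum_if_i-\mathbb Ef\Big|\le C\Big(\nu\sqrt{\frac sn}+\frac{bs}n\Big).\tag{13}$$

### A. Proof of Lemma V.1

Take $\sigma=1$ and let $Z=|w-\bar w|$. As in (10), $\mathbb P(Z>0)\le\alpha^4$, so $\mathbb EZ^j\le(2j)^j\alpha^2$ for $j\ge1$. By (13) with $s=2t^2$,
$$\sum_iZ_i\lesssim n\alpha^2+\sqrt n\,\alpha t+t^2\lesssim k\ell .$$

For the second bound, put $H=\sqrt n\,\alpha+t^2$ and $Y=\min(Z,Z^2/H)$. Then $\mathbb EY\lesssim\alpha^2/H$, and for $j\ge2$,
$$\mathbb EY^j\le H^{-2}\,\mathbb EZ^{j+2}\le j!\,C^j\alpha^2/H^2.$$
By (13) again,
$$\sum_iY_i\lesssim\frac{n\alpha^2}H+\frac{\sqrt n\,\alpha t}H+t^2\lesssim H.$$
Separating the indices with $Z_i\le H$ from the others gives
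$$\sum_iZ_i^2\le H\sum_iY_i+\Big(\sum_iY_i\Big)^2\lesssim H^2.\qquad∎$$

### B. Proof of Lemma V.2

Dirksen's mixed-tail bound [20, Theorem 3.5], for two multiples of the Euclidean metric, reads as follows. Suppose a separable process $(G_u)_{u\in\mathcal T}$ satisfies
$$\mathbb P\big(|G_u-G_v|>(b_2\sqrt s+b_1s)\|u-v\|\big)\le2e^{-s}\qquad(s>0).$$
Then for $s\ge1$ and $u_0\in\mathcal T$, with probability at least $1-e^{-s}$,
$$\sup_u|G_u-G_{u_0}|\lesssim b_2\gamma_2(\mathcal T)+b_1\gamma_1(\mathcal T)+(b_2\sqrt s+b_1s)\operatorname{diam}(\mathcal T).$$

By (13), the centered empirical process satisfies the hypothesis with $b_2\lesssim\nu/\sqrt n$ and $b_1\lesssim b/n$. The majorizing measure theorem [21] gives $\gamma_2(\mathcal T)\lesssim\omega(\mathcal T)\lesssim\omega+1$. Also $\gamma_1(\mathcal T)\lesssim\gamma+1$ and $\operatorname{diam}(\mathcal T)\lesssim1$. Take $u_0=0$ and $s=t^2$. ∎

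### C. Proof of Lemma V.3

The entries $g_ib_j$ are centered and orthonormal. Let $W$ be a matrix with rows $W_i$, and let $j\ge2$. Khintchine's inequality (or its Gaussian analogue) and Minkowski's inequality give
$$\|g^TWb\|_{L_j}^2\le j\,\big\|\|Wb\|^2\big\|_{L_{j/2}}\le j\sum_i\|\langle W_i,b\rangle\|_{L_j}^2\le j^2\|W\|^2 .$$
The claims about $N_*$ follow from the singular value decomposition and $\mathcal B^d\subset2\operatorname{conv}(N_d)$. ∎

### D. Proof of Lemma V.4

*The data.* Regularity gives $\|Vb\|\le3$, so $\alpha_0\|Vb\|\le1$. By symmetry, $\mathbb Ey=0$. Integrating over $U$ and then over $g$ gives
$$\mathbb E[yx]=\alpha_0L_0\sqrt{2/\pi}\;\mathbb E[Vbb^T]=\varrho V .$$
Since $\mathbb P(y\ne0)\le3\alpha_0=3e^{1-L_0}$, for $j\ge1$ we have
$$\|y\|_{L_j}\le3eL_0e^{-L_0/j}\le3j.$$
With the moment bound from the proof of Lemma V.3, this gives $\|w\|_{\psi_1}\le3+\varrho\|V\|\le5$.

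*The skeleton.* We have $\operatorname{rad}(\mathcal K_0)\le1/4$, so $\|W-V\|\ge1/4$ for all $W\in\mathcal K_0$. Consequently
$$\mathcal C\subset\{s(W-V):0\le s\le4,\ W\in\mathcal K_0\}\subset\frac{80\gamma}d\mathcal B_*+\frac{16\sqrt m}d\mathcal B^p+\operatorname{conv}\{0,-4V\}.$$
The first summand lies in the convex hull of $S_1=(320\gamma/d)N_*$. This set satisfies $\omega(S_1)\lesssim\gamma/\sqrt d\le1$ and $\gamma_1(S_1)\lesssim\gamma$.

For the second summand, split the $p$ coordinates into at most $2p/m$ blocks of size at most $m$. By Cauchy–Schwarz, the block norms of a vector of length at most $16\sqrt m/d$ sum to at most $16\sqrt2<24$. Let $S_2$ be $48$ times the union of the $1/2$-nets of the unit spheres of the blocks. Its convex hull contains the second summand. Since $\log|S_2|\le\log p+m\log5\lesssim m$, we have $\omega(S_2)\lesssim\sqrt m$ and $\gamma_1(S_2)\lesssim m\le\gamma$.

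The set $S=S_1+S_2+\{0,-4V\}$ has radius at most $60$, and it is the required skeleton. ∎
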